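# COUNTING MATRIX-VECTOR PRODUCTS FOR SPARSE POINTS ON THE PARETO FRONTIER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root-finding methods for basis pursuit spend their matrix-vector products on least-squares problems with a one-norm constraint. We ask how many products such a problem requires when its matrix is arbitrary, with $n$ columns, and it has an $s$-sparse solution. For randomized methods in exact arithmetic, at an accuracy that is a fixed, sufficiently large inverse power of $s\log n$, the answer is of order $s\log n/\log(s\log n)$. The method that attains this bound uses exponential time between products.

The lower bound comes from a reduction. Any solver that uses $t$ products yields a procedure that either detects or partially locates a sparse linear relation from $O(t+s)$ Gaussian samples. The reduction preserves polynomial running time. Under an unproved hardness assumption for sparse principal component analysis with a negative spike, it gives a class of problems on which $O(s)$ products suffice, but no polynomial-time solver succeeds with $O(s^{2-\delta})$ products for any $\delta>0$.

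**Key words.** basis pursuit, Lasso, matrix-free methods, query complexity, lower bounds, sparse solutions

**AMS subject classifications.** 65K05, 68Q17, 90C25, 90C60

## 1. Matrix-free Lasso.

The Lasso problem asks for the best fit to a vector $b$ within a one-norm budget:

$$(\mathrm{LS}_\tau)\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\quad \|Ax-b\|_2\quad\text{subject to}\quad \|x\|_1\le\tau .$$

Its optimal value $\phi(\tau)$ traces the Pareto curve. The SPGL1 method of van den Berg and Friedlander [2] solves the basis pursuit denoise problem

$$(\mathrm{BP}_\sigma)\qquad \underset{x}{\text{minimize}}\quad \|x\|_1\quad\text{subject to}\quad \|Ax-b\|_2\le\sigma$$

through a sequence of Lasso problems, using only products with $A$ and $A^T$.

The tables in [2] report the number of products next to the number of nonzeros in the solution, and the ratio varies widely. SPGL1 finds 20 nonzeros with 56 products on one problem, and 12 nonzeros with 26406 products on another [2, Table 6.4]. We study how closely any matrix-free method can tie these two counts together, and whether a method can do so while keeping its other work small.

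### 1.1. Counting products.

A *solver* for the parameters $(n,s,\epsilon)$, where $n\ge2$ and $1\le s\le n$, is a randomized algorithm that receives $b$ and $\tau$ and adaptively requests exact products $Av$ and $A^Tu$. Whenever $(\mathrm{LS}_\tau)$ has a solution with at most $s$ nonzeros, it must return, with probability at least $2/3$, a vector $\hat x$ such that

$$\|\hat x\|_1\le\tau,\qquad \|A\hat x-b\|_2\le\phi(\tau)+\epsilon\|b\|_2. \tag{1.1}$$

The output need not be sparse, and the real matrix $A$ may have any number of rows. Let $\mathrm{nMat}(n,s,\epsilon)$ be the smallest worst-case number of products among all solvers.

Put $M=\lceil 2+s\log n\rceil$. We prove that for every fixed $p\ge 2\cdot10^4$,

$$\mathrm{nMat}(n,s,M^{-p})=\Theta\!\left(\frac{s\log n}{\log M}\right). \tag{1.2}$$

Thus a bounded number of products per nonzero suffices when $s$ is at least a fixed power of $n$. A single nonzero, on the other hand, costs order $\log n/\log\log n$ products.

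The count (1.2) does not charge for computation. Under Assumption 1.1 below, requiring polynomial time raises it from $O(s)$ to nearly $s^2$ when $n=s^{110}$ and $\epsilon=n^{-560}$. This happens even though the problem is convex. We make no attempt to optimize exponents.

### 1.2. Approach.

The argument has four parts.

*Sketching (section 2).* A Gaussian sketch that is too short to preserve distances between sparse fits still keeps them from collapsing. Conditional-gradient steps compensate for the distortion. This gives the upper bound in (1.2).

*Gaussian systems (section 3).* A random dense linear system cannot be solved accurately with few products.

*From products to samples (section 4).* This is the main step. From regression samples with an unknown sparse coefficient vector we build a Lasso problem. A tiny perturbation, which depends on the unknown vector, would make its solution exactly sparse. We cannot compute that perturbation. We show that a solver cannot notice its absence unless it solves a dense system or makes queries correlated with the unknown vector.

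*Lower bounds (section 5).* Two choices of the samples give the lower bound in (1.2) and the bound for polynomial-time solvers.

### 1.3. Assumption.

The following assumption is used only in Theorem 5.2. Running time counts arithmetic operations, square roots, comparisons, and Gaussian draws on real numbers.

Let $n=s^{110}$ and $m=\lceil s^{2-\delta}\rceil$. In the *null model*, $[\,y\ \ P\,]$ is an $m$-by-$(n+1)$ standard Gaussian matrix. In the *planted model*, $x^*$ is uniform among the vectors in $\{0,\pm1\}^n$ with $s$ nonzeros. The rows of $[\,y_0\ \ P\,]$ are independent standard Gaussian vectors in the hyperplane orthogonal to $(-1,x^*)$, and $y=y_0+n^{-280}\zeta$ with $\zeta$ standard Gaussian.

ASSUMPTION 1.1. *Fix $\delta\in(0,1)$ and a randomized polynomial-time algorithm with input $(P,y)$. For all large $s$, the algorithm neither distinguishes the two models with advantage $1/4$, nor outputs, with probability $1/4$ in the planted model, a list of at most $\sqrt n$ indices that meets the support of $x^*$.*

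This is sparse principal component analysis with a nearly critical negative spike. The planted correlations have size $1/s$, so about $s^2$ rows are needed to see one of them. Kelner et al. [9] conjecture that this threshold holds for polynomial-time detection and support it with a low-degree bound. Our version is stronger than theirs: the noise is smaller, one column of the relation is identified, and lists are included.

### 1.4. Related work.

*Lower bounds for products.* Braverman et al. [3] use Wishart matrices to prove a bound for linear systems that is nearly linear in the dimension. Sun et al. [14] use a similar argument for rank. Dereziński et al. [4] obtain sharp bounds in terms of conditioning. Padding a dense problem with zero columns gives at best $\Omega(s)$ in our setting. We know of no earlier bound for randomized solvers on exactly sparse problems that grows faster than $s$. Section 3 is a variant of the arguments in [3, 14].

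*First-order methods.* The linear rates for sparse solutions in [1, 6] depend on curvature constants. Ouyang [11] gives an improved sublinear rate for quadratics on the one-norm ball. The counts here do not depend on the conditioning of $A$.

*Sketching.* Mai et al. [10] show that oblivious sketches for sparse regression need order $s\log(n/s)/\epsilon^2$ rows for a $(1+\epsilon)$-approximation. Combining sketches with exact gradients is the idea of the iterative Hessian sketch of Pilanci and Wainwright [12]. Section 2 uses this idea with shorter sketches.

*Hardness of sparse regression.* Zhang et al. [15] and Kelner et al. [9] give conditional lower bounds for statistical estimation, where the samples are given. Our reduction carries hardness of this kind over to a convex program whose matrix can be queried adaptively from both sides. The second-moment calculation in section 5.1 is of the type used by Reeves et al. [13].

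## 2. Sketching.

From here on, $\|\cdot\|$ is the two-norm, $\Pi_V$ is the orthogonal projector onto $V$, and $f(x)=\frac12\|Ax-b\|^2$. In this section $M=\lceil2+s\log n\rceil$ and $N=s\log n/\log M$. Because $M\le n^3$, we have $N\ge s/3$. Also $\sqrt M=O(N)$.

**Algorithm 1: Sketched conditional gradient.** Set $x=0$ and $R=\|b\|$. Repeat the following $\lceil8p\rceil$ times.

1. Draw $\Omega$ with $k$ rows and independent $\mathcal N(0,1/k)$ entries. Compute $\Omega A$.
2. Let $\mathcal V$ be the set of $s$-sparse $v$ with $\|v\|_1\le\tau$ and $\|\Omega A(v-x)\|\le2R$. Choose $x_0\in\mathcal V$, or stop if $\mathcal V$ is empty.
3. For $i=0,\dots,T-1$, where $T=\lceil2000\sqrt M\rceil$, let $v_i$ minimize $\nabla f(x_i)^Tv$ over $\mathcal V$, and set $x_{i+1}=x_i+\frac2{i+2}(v_i-x_i)$.
4. Set $x\leftarrow x_T$ and $R\leftarrow M^{-1/8}R$.

Steps 2 and 3 search over all supports, but this search needs no products.

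THEOREM 2.1. *For each $p>0$ there is a constant $C_p$ such that $\mathrm{nMat}(n,s,M^{-p})\le C_pN$.*

*Proof.* Take $k=\lceil C'N\rceil$ with $C'\ge12$, so that $k\ge4s$. Each round uses $k+2T=O(N)$ products. Let $x^*$ be an $s$-sparse solution. We show that each round preserves the inequality $2(f(x)-f(x^*))\le R^2$. It holds initially, and at the end it implies (1.1). By optimality of $x^*$ it also implies $\|A(x-x^*)\|\le R$. Hence $x^*\in\mathcal V$ except with probability $e^{-k/2}$.

For a standard Gaussian $k$-by-$r$ matrix $G$ with $k\ge r\ge2$, [7, Proposition A.3] gives

$$\Pr\big[\sigma_{\min}(G)\le\gamma\sqrt k\,\big]\le\Big(\frac{e\gamma k}{k-r+1}\Big)^{k-r+1}.$$

Take $r=2s$ and $\gamma=M^{-1/8}/(2e)$, and apply this to the span of every set of at most $2s$ columns of $A$. Except with probability $n^{2s}M^{-k/16}$, all $2s$-sparse $v$ satisfy $\|\Omega Av\|\ge\gamma\|Av\|$. The set $A\mathcal V$ then has diameter at most $D=4R/\gamma$.

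The usual conditional-gradient argument [5, 8] now applies. With $\alpha_i=2/(i+2)$, convexity and $x^*\in\mathcal V$ give

$$f(x_{i+1})-f(x^*)\le(1-\alpha_i)\big(f(x_i)-f(x^*)\big)+\tfrac12\alpha_i^2D^2 .$$

By induction, $2(f(x_T)-f(x^*))\le4D^2/(T+2)\le M^{-1/4}R^2$. If $C'$ is large enough in terms of $p$, the failure probabilities of all rounds sum to at most $1/3$. □

## 3. Gaussian systems.

We use two standard facts. First, suppose that a deterministic algorithm makes adaptive products with independent standard Gaussian matrices. For one such matrix $G$, let $U$ and $V$ be the spans of the left and right queries. Given all answers, the blocks $\Pi_{U^\perp}G\,\Pi_{V^\perp}$ are independent standard Gaussian maps from $V^\perp$ to $U^\perp$, and the rest of each matrix is determined. This follows by induction, because each answer is a linear function of the entries that is selected by earlier answers.

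Second, a standard Gaussian $k$-by-$k$ matrix satisfies

$$\Pr[\sigma_{\min}(G)\le\theta]\le k^{3/2}\theta . \tag{3.1}$$

Indeed, the event forces some column to lie within $\sqrt k\,\theta$ of the span of the others.

LEMMA 3.1. *Let $G$ be a standard Gaussian $m$-by-$(m+1)$ matrix. If an algorithm makes at most $m/1000-1$ products and returns a unit vector $v$, then*

$$\Pr[\|Gv\|\le\theta]\le(m+1)^{3/2}\theta+0.02 .$$

*Proof.* Treat the output as one more right query. We maintain orthonormal vectors $u_1,\dots,u_j$ whose span contains $GV$ and all left queries, and we reveal the rows $r_i=G^Tu_i$. There are two kinds of informative queries.

A left query supplies a new direction $u_{j+1}$, and $r_{j+1}$ is standard Gaussian in $V^\perp$.

A right query may be taken to be a unit vector $v\perp V$. Then

$$Gv=\sum_{i\le j}(r_i^Tv)u_i+\chi u_{j+1},\qquad r_{j+1}=\chi v+\gamma .$$

Here $\chi^2$ is chi-squared with $m-j$ degrees of freedom, $\gamma$ is standard Gaussian orthogonal to $V$ and $v$, and $u_{j+1}$ is a uniform unit vector orthogonal to its predecessors. These three variables are independent.

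The algorithm could therefore draw the latter directions $u_{j+1}$ itself. It becomes a randomized strategy that requests rows of the two kinds and sees nothing else. The same strategy can be run on a square Gaussian matrix of order $m+1$, and the only change is that each $\chi^2$ gains one degree of freedom. In both experiments, $\sum_i(r_i^Tv)^2$ is the squared norm of the final product.

With $a=(m-j)/2$, the Kullback–Leibler divergence contributed by one request is at most

$$\log\Gamma(a+\tfrac12)-\log\Gamma(a)-\tfrac12(\log\Gamma)'(a)\le\tfrac18(\log\Gamma)''(a)\le\frac1{4a}.$$

The total is at most $1/1998$. By Pinsker's inequality, the experiments differ by less than $0.02$ in total variation. Now apply (3.1) to the square matrix. □

## 4. From products to samples.

### 4.1. The reduction.

In this section $M$ is any integer above a sufficiently large absolute constant. "With high probability" means with probability tending to one as $M\to\infty$, uniformly in the other parameters. Suppose that

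$$1\le t\le 10^{-4}m,\qquad s\le m\le\min\{M,d\},\qquad \log n\le M,$$

and put

$$\Lambda=Md,\qquad \mu=\Lambda^{-70},\qquad \nu=\mu M^{-10}.$$

Fix a $d$-by-$n$ matrix $C$ with unit columns $c_j$ such that $|c_i^Tc_j|\le M^{-27}$ for $i\ne j$. The identity matrix is allowed. Fix also a solver for $(n,s,\mu^4)$ that uses at most $t$ products.

**Algorithm 2: A test built from a solver.** The input is $P\in\mathbb R^{m\times d}$ and $y\in\mathbb R^m$.

1. Draw a standard Gaussian $m$-by-$m$ matrix $W$. Draw a Cauchy vector $\xi_0=\nu\gamma/|\omega|$, where $\gamma\in\mathbb R^d$ and $\omega\in\mathbb R$ are standard Gaussian.
2. Set $H=WP$, $h_0=H^TWy$, and $h=h_0+\xi_0$. Run the solver on
$$A=\begin{bmatrix}H\\ \mu h^T\end{bmatrix}C,\qquad b=\begin{bmatrix}0\\ 1/\mu\end{bmatrix},\qquad\tau=s. \tag{4.1}$$
Each request is answered with one product with $H$ or $H^T$. For the output $\hat x$, make the further product $H(C\hat x)$.
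3. Let $V\subset\mathbb R^d$ be the span of the right queries to $H$. Let $U\subset\mathbb R^m$ be spanned by $HV$ and the left queries to $H$.
4. Raise an *alarm* if $\operatorname{dist}(Wy,U)<M^{-9}$. Return the list $L=\{j:\|\Pi_Vc_j\|>M^{-13}\}$.

Problem (4.1) need not have a sparse solution. If the solver exceeds its allowance of products or time, we stop it and take $\hat x=0$. Both $U$ and $V$ have dimension at most $t+1$.

THEOREM 4.1. *Under these conditions, Algorithm 2 has the following properties.*

(a) *The list has fewer than $M^{27}$ elements.*

(b) *If $y\sim\mathcal N(0,\varsigma^2I)$ is independent of $P$ and $\varsigma\ge1$, then the probability of an alarm is at most $0.03$.*

(c) *Let $x^*\in\{0,\pm1\}^n$ have exactly $s$ nonzeros. Let the rows of $P$ be independent $\mathcal N(0,\Sigma)$ vectors with $M^{-1}I\preceq\Sigma\preceq I$. Let $y=PCx^*+\beta\zeta$, where $\zeta$ is an independent standard Gaussian vector and $0<\beta\le\mu^2$. Then, with probability at least $0.6$, there is an alarm or $L$ meets the support of $x^*$.*

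The algorithm does not know $\Sigma$, which may depend on $x^*$. The proof occupies the rest of this section.

### 4.2. Short lists and false alarms.

*Proof of (a).* Suppose that $L$ has a subset $I$ of size $M^{27}$. Gershgorin's theorem gives $\|C_I\|^2\le2$. Thus $M<\|\Pi_VC_I\|_F^2\le2(t+1)$, a contradiction. □

*Proof of (b).* We use an alarm to solve $W^Tu=r$, where $r$ is an independent standard Gaussian vector. Draw $y_1\sim\mathcal N(0,\varsigma^2I)$ and compute $Wy_1$ and $q=W^TWy_1+M^{-6}r$. Then $q=W^TWy$ for

$$y=y_1+M^{-6}(W^TW)^{-1}r .$$

With high probability $\|W\|\le M$, $\|r\|\le M$, and $\sigma_{\min}(W)\ge M^{-2}$. The shift from $y_1$ to $y$ is independent of $y_1$ and then has norm at most $1/M$. Hence $(W,y)$ is within $o(1)$ in total variation of its law in (b).

Steps 2 and 3 need $y$ only through $h_0=P^Tq$. They can be carried out, and $W^T$ evaluated on $U$, with $2(t+1)$ products with $W$ and $W^T$. Let $u\in U$ minimize $\|W^Tu-q\|$. If the alarm condition holds, this minimum is at most $M^{-8}$. Therefore $u'=M^6(u-Wy_1)$ satisfies $\|W^Tu'-r\|\le M^{-2}$.

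Including one product to read $r$, we have used $2t+5\le m/1000-1$ products with $[\,W^T\ \ r\,]$. Apply Lemma 3.1 to the normalization of $(u',-1)$. The alarm probability is at most $0.02+o(1)$. □

### 4.3. A nearby problem with a sparse solution.

Assume the hypotheses of (c). Let $J$ be the support of $x^*$, and let $z=Cx^*$. Write $\Pr_0$ for probabilities in Algorithm 2. Write $\Pr_1$ for probabilities in the *perturbed experiment*, in which step 2 uses

$$h=h_0+\xi_0+\mu z .$$

Call a run *blind* if $\|\Pi_Vz\|\le M^{-12}$. If a run is not blind, then $L$ meets $J$ by the triangle inequality.

LEMMA 4.2. *With high probability, the perturbed problem has a solution with support $J$, and every $\hat x$ that satisfies (1.1) with $\epsilon=\mu^4$ has $z^TC\hat x\ge s/2$. Consequently $\Pr_1[\text{blind}]\le0.34$.*

*Proof.* Gaussian tail bounds and (3.1) show that, with high probability,

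$$\|W\|,\ \|\zeta\|,\ \max_j\|Pc_j\|\le M,\qquad \|C^T\xi_0\|_\infty\le\nu M,$$
$$\sigma_{\min}(W)\ge M^{-2},\qquad\sigma_{\min}(PC_J)\ge M^{-3}.$$

For the last bound, apply (3.1) to the first $s$ rows after whitening, and use $C_J^T\Sigma C_J\succeq I/(2M)$. It follows that $\|C^Th\|_\infty\le3M^5$, that the columns of $A$ have norm at most $2M^2$, and that $\sigma_{\min}(A_J)\ge M^{-5}$.

Up to an additive constant,

$$f(x)=\tfrac12\|W(PCx-y)\|^2-(\xi_0+\mu z)^TCx+\tfrac12\mu^2(h^TCx)^2. \tag{4.2}$$

Hence $\nabla f(x^*)=-\mu x^*+e$, where

$$\|e\|_\infty\le\beta M^4+\nu M+\mu sM^{-27}+9\mu^2M^{11}\le2\mu M^{-9}.$$

Let $v$ minimize $f(x^*+v)$ among vectors supported on $J$ and orthogonal to $x^*$. Then $\|Av\|^2=-e^Tv$. This gives $\|Av\|\le2\mu M^{-3}$ and $\|v\|\le2\mu M^2<1$. The point $x^*+v$ therefore has the same signs as $x^*$ and has one-norm $s$.

The gradient at $x^*+v$ differs from $-\mu x^*$ by at most $2\mu M^{-9}+4\mu/M<\mu/4$ in each entry. By the choice of $v$, it equals $-\lambda x^*$ on $J$ for some $\lambda$, and so $\lambda>3\mu/4$. Off $J$ its entries are smaller than $\mu/4$ in magnitude. Thus $x^*+v$ satisfies the optimality conditions of $(\mathrm{LS}_\tau)$.

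If $\hat x$ satisfies (1.1), then $f(\hat x)\le f(x^*)+2\epsilon\|b\|^2=f(x^*)+2\mu^2$. Dropping the two nonnegative terms of (4.2) at $\hat x$ gives

$$\mu z^TC\hat x\ge\mu\|z\|^2-2s\nu M-\tfrac12\beta^2M^4-\tfrac92\mu^2M^{12}-2\mu^2\ge\mu s/2,$$

because $\|z\|^2\ge s(1-M^{-26})$. Since $C\hat x\in V$ and $\|C\hat x\|\le s$, a successful run has $\|\Pi_Vz\|\ge1/2$. A blind run therefore has probability at most $1/3+o(1)$. □

### 4.4. Hiding the perturbation.

We now compare the two experiments. Fix the solver's random choices. For the moment, regard $h$ as a fixed vector unrelated to $(W,P,\zeta)$, and run the solver on (4.1). The symbol $h_0$ still denotes $P^TW^TWy$.

Record the following transcript $\mathcal T$. For a left query $u$, record $W^Tu$ and $P^TW^Tu$. For a right query $v$, record $Pv$ and $u=WPv$, and then record the same two products for $u$. Put

$$E=(PV)^\perp,\qquad Q=W^TU .$$

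By the conditioning fact of section 3, given $\mathcal T$ we can write

$$W=W_{\mathcal T}+G,\qquad P=P_{\mathcal T}+F\Sigma^{1/2}.$$

Here $W_{\mathcal T}=\Pi_UW$ and $P_{\mathcal T}$ are known. The map $G$ is standard Gaussian from $E$ to $U^\perp$, and $F$ is standard Gaussian from $(\Sigma^{1/2}V)^\perp$ to $Q^\perp$. The variables $F$, $G$, and $\zeta$ are independent.

Let $\mathcal G$ be the event that there is no alarm and that

$$\|W\|\le M,\quad\sigma_{\min}(W)\ge M^{-2},\quad\|y\|\le M^2,\quad\|P\Sigma^{-1/2}\|_F\le\Lambda. \tag{4.3}$$

The next lemma shows that the unseen parts of $P$ and $W$ absorb small changes of $h_0$ orthogonal to $V$.

LEMMA 4.3. *For every $\Delta\in V^\perp$ with $\|\Delta\|\le\Lambda^{-65}$ and every measurable $\psi\ge0$,*

$$\mathbb E[\psi(h_0-\Delta)\mid\mathcal T]\ge0.99\,\mathbb E[\mathbf 1_{\mathcal G}\,\psi(h_0)\mid\mathcal T].$$

*Proof.* Put $w=G^TGy\in E$. Then

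$$h_0=P^Tq,\qquad q=W_{\mathcal T}^TW_{\mathcal T}\,y+w,$$

so $h_0$ is a function of $(F,\zeta,w)$. We first compute the density of $w$ given $(F,\zeta)$.

Let $k=\dim E$, $l=\dim U^\perp$, $\rho=\|\Pi_Ey\|$, and $\alpha=y^Tw=\|Gy\|^2$. Since $\beta>0$, we have $\rho>0$ almost surely. The component of $w$ along $\Pi_Ey$ is $\alpha/\rho$, and $\alpha/\rho^2$ is chi-squared with $l$ degrees of freedom. Given $\alpha$, the remaining component is $\mathcal N(0,\alpha I_{k-1})$. Multiplying the two densities gives

$$\pi(w\mid y)=c_{k,l}\,\rho^{1-l}\,\alpha^{(l-k-1)/2}\exp\!\Big(-\frac{\|w\|^2}{2\alpha}\Big),\qquad\alpha>0. \tag{4.4}$$

Define $a=\Pi_{Q^\perp}w/\|\Pi_{Q^\perp}w\|^2$, with $a=0$ if the denominator vanishes. Consider the map

$$(F,\zeta,w)\mapsto\big(F+a(\Sigma^{-1/2}\Delta)^T,\ \zeta,\ w\big). \tag{4.5}$$

The added matrix lies in the space of admissible $F$, because $a\perp Q$ and $\Delta\perp V$. It depends only on $w$, so (4.5) preserves Lebesgue measure.

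The map changes $P$ to $P+a\Delta^T$ and $y$ to $y+(\Delta^Tz)a$. Since $a\perp W^TU$, we have $W_{\mathcal T}a=0$, so $q$ is unchanged. When $a\ne0$, we also have $a^Tq=a^Tw=1$. Thus $h_0$ changes to $h_0+\Delta$.

It remains to compare densities. On $\mathcal G$ we have $\|Gy\|=\operatorname{dist}(Wy,U)\ge M^{-9}$. Moreover $w=W^TGy$ and $Gy\perp U$, so $\operatorname{dist}(w,Q)\ge\sigma_{\min}(W)\|Gy\|$. Hence on $\mathcal G$,

$$\alpha\ge M^{-18},\quad\rho\ge M^{-10},\quad\|w\|\le M^4,\quad0<\|a\|\le M^{11},\quad\|F\|_F\le\Lambda. \tag{4.6}$$

At any point satisfying (4.6), the map moves both $y$ and $F$ by at most $\Lambda^{-53}$. Along the segment traversed by $y$, the quantities $\alpha$ and $\rho$ stay above half their lower bounds. By (4.4), on that segment

$$\|\nabla_y\log\pi\|\le2M^{11}+2M^{23}+2M^{48}\le M^{49}.$$

Thus $\log\pi$ changes by at most $M^{-4}$. The Gaussian log-density of $F$ changes by at most $2\Lambda^{-52}$. The joint density at the image is therefore at least $0.99$ times the original density. The change of variables (4.5) completes the proof. □

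The component of $\mu z$ inside $V$ cannot be absorbed in this way. The Cauchy noise hides it.

LEMMA 4.4. $\Pr_1[\text{blind}]\ge0.97\,\Pr_0[\text{blind},\ \mathcal G,\ \|\xi_0\|\le\mu\Lambda]$.

*Proof.* Let $p_0$ and $p_1$ be the densities of $\xi_0$ and $\xi_0+\mu z$. In experiment $i$, any event $\mathcal B$ determined by $(h,W,P,\zeta)$ has probability

$$\Pr\nolimits_i[\mathcal B]=\int\mathbb E\big[\mathbf 1_{\mathcal B}\,p_i(h-h_0)\big]\,dh, \tag{4.7}$$

where the expectation is over $(W,P,\zeta)$ with $h$ fixed. This is why we may treat $h$ as a fixed vector. Blindness is determined by $(h,\mathcal T)$. Fix a blind pair.

Let $k=\dim V$, and let $\bar p_i$ be the marginal of $p_i$ on $V$. We have

$$p_0(\xi)\propto(\nu^2+\|\xi\|^2)^{-(d+1)/2},\qquad\bar p_0(u)\propto(\nu^2+\|u\|^2)^{-(k+1)/2}.$$

The function $\log\bar p_0$ has Lipschitz constant $(k+1)/(2\nu)\le M/\nu$. Blindness therefore gives

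$$\bar p_0(u)\le e^{1/M}\,\bar p_1(u)\quad\text{for all }u\in V. \tag{4.8}$$

Under $p_1$, given that the component in $V$ equals $u$, the component in $V^\perp$ is distributed as

$$\mu\Pi_{V^\perp}z+\big(\nu^2+\|u-\mu\Pi_Vz\|^2\big)^{1/2}\gamma'/\chi . \tag{4.9}$$

Here $\gamma'$ is standard Gaussian in $V^\perp$, and $\chi^2$ is an independent chi-squared variable with $k+1$ degrees of freedom. If $\|u\|\le\mu\Lambda$, then (4.9) has norm at most $4\mu\Lambda^2$ with probability at least $0.99$.

For $\xi-\xi'\in V^\perp$, define

$$\Psi(\xi,\xi')=\frac{p_0(\xi)\,p_1(\xi')}{\bar p_1(\Pi_V\xi)}.$$

Apply Lemma 4.3 with $\psi(v)=\Psi(h-v,\,h-v-\Delta)$. Writing $\xi=h-h_0$, we obtain

$$\mathbb E[\Psi(\xi+\Delta,\xi)\mid\mathcal T]\ge0.99\,\mathbb E[\mathbf 1_{\mathcal G}\,\Psi(\xi,\xi-\Delta)\mid\mathcal T].$$

Integrate over $\Delta\in V^\perp$ with $\|\Delta\|\le\Lambda^{-65}$. By (4.8), the integral inside the left expectation is at most $e^{1/M}p_1(\xi)$. By (4.9) and $5\mu\Lambda^2\le\Lambda^{-65}$, the integral of $\Psi(\xi,\xi-\Delta)$ is at least $0.99\,p_0(\xi)$ whenever $\|\xi\|\le\mu\Lambda$. Thus

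$$\mathbb E[p_1(\xi)\mid\mathcal T]\ge0.97\,\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathbf 1_{\{\|\xi\|\le\mu\Lambda\}}\,p_0(\xi)\mid\mathcal T\big].$$

Integrate over blind pairs using (4.7), and average over the solver's random choices. □

*Proof of Theorem 4.1(c).* The bounds (4.3) and $\|\xi_0\|\le\mu\Lambda$ hold with high probability. Lemmas 4.2 and 4.4 give

$$\Pr\nolimits_0[\text{blind and no alarm}]\le0.34/0.97+o(1)<0.4 .$$

In every other run there is an alarm or $L$ meets $J$. □

## 5. Lower bounds.

### 5.1. Unrestricted solvers.

We first use samples that contain too little information for either outcome of Theorem 4.1(c). Together with Theorem 2.1, the next result proves (1.2).

THEOREM 5.1. *Let $M=\lceil2+s\log n\rceil$ and $N=s\log n/\log M$. There is an absolute constant $c>0$ such that $\mathrm{nMat}(n,s,\epsilon)\ge cN$ whenever $\epsilon\le M^{-20000}$.*

*Proof.* At least one product is necessary, as the problems $A=\pm e_1^T$, $b=\tau=1$ show. We may therefore assume that $M$ is large.

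Suppose first that $N\le10^{10}s$. Take $A=[\,W\ \ 0\,]$ and $\tau=M^4$, where the $s$-by-$s$ matrix $W$ and the vector $b$ are standard Gaussian. With high probability $W^{-1}b$ gives a feasible $s$-sparse solution, and (1.1) forces a residual below $M^{-2}$. Lemma 3.1, applied to $[\,W\ \ b\,]$, shows that more than $s/1000-2$ products are needed. Together with the bound of one product, this settles the case.

Now suppose that $N>10^{10}s$, so that $n>M^{10^{10}}$. Let $B=\lfloor n/s\rfloor$. Padding with zero columns allows us to work with $sB$ columns. By Hoeffding's inequality, there are $B$ normalized sign vectors in dimension $5M^{55}$ whose inner products are at most $M^{-27}$ in magnitude. Let $C$ be block diagonal, with $s$ copies of this system. Then $\Lambda\le M^{58}$ and $\epsilon\le\mu^4$.

Take $\Sigma=I$, $\beta=\mu^2$, and $m=\lfloor10^{-5}N\rfloor$. Then $10^5s\le m\le M$, and

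$$K:=(1+s/\beta^2)^{m/s}\le M^{20000\,m/s}\le n^{1/5}.$$

Let $x^*$ have a single one in each block, at independent uniform positions $j_1,\dots,j_s$. Note that $\|Cx^*\|^2=s$.

Compare the law of $(P,y)$ with the reference law in which $y\sim\mathcal N(0,\varsigma^2I)$ is independent of $P$, where $\varsigma^2=s+\beta^2$. Let $\ell_x$ be the likelihood ratio given $x^*=x$. A Gaussian integral in each row gives

$$\mathbb E_{\rm ref}[\ell_x\ell_{x'}]=\big(1-(Cx)^TCx'/\varsigma^2\big)^{-m}.$$

If $x$ and $x'$ agree in $k$ blocks, then $(Cx)^TCx'\le\min\{s,\,k+sM^{-27}\}$. The function $u\mapsto-\log(1-u/\varsigma^2)$ is convex and increasing, and it vanishes at zero. Therefore

$$\mathbb E_{\rm ref}[\ell_x\ell_{x'}]\le K^{k+sM^{-27}}\le(1+o(1))K^k. \tag{5.1}$$

For independent $x$ and $x'$, the number $k$ is binomial with parameters $s$ and $1/B$. Thus $\mathbb EK^k\le e^{sK/B}=1+o(1)$, and the law of $(P,y)$ is within $o(1)$ of the reference law in total variation.

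Suppose that a solver uses at most $t=\lfloor10^{-4}m\rfloor$ products. By Theorem 4.1(b), the alarm probability is at most $0.03+o(1)$.

To treat the list, compare the law of $(P,y,j_i)$ with the reference law extended by an independent uniform $j_i$. By (5.1), the likelihood ratio has second moment at most $2K$, because one agreement is now forced. Under the reference law, $j_i\in L$ has probability at most $M^{27}/B$. The Cauchy–Schwarz inequality and a union bound give

$$\Pr[L\text{ meets the support}]\le s\,(2KM^{27}/B)^{1/2}=o(1).$$

These two estimates contradict Theorem 4.1(c). □

### 5.2. Polynomial-time solvers.

We next use samples that contain enough information, but in a form believed to be hard to extract.

THEOREM 5.2. *Let $n=s^{110}$ and $\epsilon=n^{-560}$.*

(a) *There is a solver for $(n,s,\epsilon)$ that uses $O(s)$ products.*

(b) *If Assumption 1.1 holds, then for no $\delta>0$ is there a polynomial-time solver for $(n,s,\epsilon)$ that uses $O(s^{2-\delta})$ products.*

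*Proof.* Part (a) follows from Theorem 2.1, since $\lceil2+s\log n\rceil\ge s$.

For (b), suppose that such a solver exists. We may assume that $\delta<1$. Take

$$m=\lceil s^{2-\delta/2}\rceil,\qquad M=s^2,\qquad C=I,\qquad d=n .$$

Then $\Lambda\le n^2$, so $\epsilon\le\mu^4$ and $\beta:=n^{-280}\le\mu^2$. For large $s$ all conditions of section 4.1 hold. Algorithm 2 runs in polynomial time, and its list has fewer than $s^{54}\le\sqrt n$ elements.

In the planted model, $y=Px^*+\beta\zeta$, and the rows of $P$ have covariance

$$\Sigma=I-\frac{x^*(x^*)^T}{s+1}.$$

Its smallest eigenvalue is $1/(s+1)\ge1/M$. By Theorem 4.1(c), either the list meets the support with probability at least $0.3$, or the alarm has probability at least $0.3$. In the null model the alarm has probability at most $0.03$, by Theorem 4.1(b). Either alternative contradicts Assumption 1.1 with $\delta/2$ in place of $\delta$. □

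The matrices (4.1) have only $m+1$ rows. On these problems, therefore, no solver of the kind considered improves by more than a constant factor on reading $A$ one row at a time.

## 6. Looking ahead.

The lower bounds are worst-case statements at very high accuracy. They do not predict the behavior of SPGL1 on the test problems in [2]. They also concern the subproblem $(\mathrm{LS}_\tau)$. In $(\mathrm{BP}_\sigma)$ the optimal residual norm is part of the input, and section 4 does not hide the perturbation from a solver that knows this number.

We do not know whether any polynomial-time solver can handle arbitrary matrices with a number of products that is polynomial in $s$, $\log n$, and $\log(1/\epsilon)$. Theorem 4.1 allows an unknown covariance, so sample problems harder than the one in Assumption 1.1 could give stronger bounds.
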